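\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{graphicx}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\InCover}{\texttt{InCover}}
\newcommand{\NotInCover}{\texttt{NotInCover}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\pow}[1]{\left\langle #1 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{titlepage}
\title{Deterministic Vertex Cover in Anonymous Networks:\\
$\Theta(\log n)$ Rounds for Ratio $2$ and $(1\pm o(1))\log n/\log\log n$ Rounds for Every Larger Constant Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
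\maketitle

\begin{abstract}
We determine the round complexity of deterministic vertex cover approximation in anonymous (port-numbered) networks as a function of the number $n$ of vertices. Ratio $2$ requires $\Omega(\log n)$ rounds, and every constant ratio requires $(1-o(1))\log n/\log\log n$ rounds, even with unit weights and unbounded messages. The best previously published lower bound was $\Omega(\sqrt{\log n/\log\log n})$. More generally, if $0<\eps\le 1/2$ and $R=\log n/\log\eps^{-1}$ exceeds an absolute constant, then ratio $2+\eps$ takes $\log n/(\log R-\log\log R\pm O(1))$ rounds. The matching upper bounds hold in the CONGEST model for polynomially bounded integer weights; for ratio $2$, the vertices are given bounds on $n$ and on the weights. Up to constant factors, the lower bounds persist when vertices have IDs that are unique within a constant distance. They do not cover globally unique IDs or private randomness.
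\end{abstract}

\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

An instance of Minimum Weight Vertex Cover (MWVC) is a simple graph $G=(V,E)$ with at most $n$ vertices and with weights $w(v)\in\{1,\dots,W\}$, where $W=n^{O(1)}$. A \emph{vertex cover} is a set of vertices that meets every edge. We write $\OPT$ for the least weight of a vertex cover, and call a cover of weight at most $\rho\cdot\OPT$ a \emph{$\rho$-approximation}. The degree of $v$ is $d(v)$, and the largest degree is $\Delta$.

We study deterministic algorithms in \emph{anonymous networks}. The vertices of $G$ run the same program and communicate over the edges in synchronous rounds. A vertex knows its own weight and degree, and it addresses its edges by port numbers $1,\dots,d(v)$ that are chosen by an adversary. The program may depend on $n$, $W$ and $\rho$. Our lower bounds allow messages of any length, while our upper bounds respect the $O(\log n)$-bit limit of the CONGEST model. No ratio below $2$ is achievable in this setting, as a single edge with equal weights shows.

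The fast primal-dual algorithms for MWVC run in anonymous networks. Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} obtained ratio $2+\eps$ in $O(\eps^{-1}\log\Delta/\log\log\Delta)$ rounds. Our starting point is the paper of Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18}. They made the dependence on $\eps^{-1}$ logarithmic, kept the bound $O(\log\Delta/\log\log\Delta)$ for $\eps=(\log\Delta)^{-O(1)}$, and took $\eps<1/(nW)$ to get a $2$-approximation in $O(\log n\log\Delta/\log^2\log\Delta)$ rounds. They later reduced the last bound to $O(\log n)$~\cite{BEKS19}. On the other side, Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} proved that a constant ratio requires $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds. In terms of $n$ this leaves a quadratic gap. We know of no better published lower bound for ratio $2$ or above, even in anonymous networks.

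In this paper we close the gap for anonymous networks, for every $\eps\in[0,1/2]$. Let $T(n,\eps)$ be the least worst-case number of rounds of a deterministic anonymous $(2+\eps)$-approximation algorithm. Let\footnote{We write $\log$ for the binary logarithm.} $R\triangleq\log n/\log\eps^{-1}$, with $R=0$ if $\eps=0$. Our main result (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}) is that, for an absolute constant $R_0$,
\begin{align}\label{eq:main}
\frac{\log n}{\log R-\log\log R+15}\;\le\; T(n,\eps)\;\le\;\frac{\log n}{\log R-\log\log R-7}\qquad\text{if } R\ge R_0,
\end{align}
and $T(n,\eps)=\Theta(\log n)$ if $R<R_0$. The lower bounds use unit weights. They are worst-case bounds in $n$, and the hard graphs have large degrees. For deterministic anonymous algorithms we obtain the following picture.
\begin{enumerate}
\item A $2$-approximation requires at least $\log_6 n-2$ rounds. Thus the factor $\log n$, which enters the bound of~\cite{BEKS18} through the choice $\eps<1/(nW)$, is a lower bound for the problem itself. The $O(\log n)$-round algorithm of~\cite{BEKS19} is optimal.
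\item For every constant ratio above $2$, and for $\eps=(\log n)^{-c}$ with any constant $c>0$, the complexity is $(1\pm o(1))\log n/\log\log n$. The extra precision achieved in~\cite{BEKS18} therefore does not even change the leading constant.
\item The bound $O(\log n/\log\log n)$ is achievable if and only if $\log\eps^{-1}\le(\log n)^{1-\Omega(1)}$. If $\log\eps^{-1}=(\log n)^{a}$ for a constant $a\in[0,1)$, then the leading constant is $1/(1-a)$.
\end{enumerate}

These lower bounds are not caused by an inability to break symmetry between nearby vertices. In Section~\ref{sec:ids} we give the vertices IDs that are distinct within distance $r$, and the lower bounds drop by a factor of only $O(r)$. Some restriction on the IDs is necessary. Davies-Peck~\cite{Dav26} gave a randomized algorithm with unbounded messages that takes $O(\log n/\log^2\log n)$ rounds for constant $\eps$. Together with our results, it shows that globally unique IDs speed up deterministic constant-ratio approximation (Corollary~\ref{cor:sep}). We prove no lower bound for networks with globally unique IDs or private random bits.

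The challenge is to make the hard network small. To fool $k$ rounds, the proof of~\cite{KMW16} makes all neighborhoods of radius $k$ into trees. The resulting graphs have $\Delta^{\Theta(k)}$ vertices, which is the source of the square root. In a small graph, port numbers can reveal the structure, because a vertex can hand distinct names to all of its neighbors in one round. We therefore design the graph and its port numbers together.

Our construction has three ingredients. First, every vertex carries a hidden string of $k$ symbols, each of which is one of $q$ digits or a wildcard. Every edge is colored by a string of digits, and it toggles the wildcard \emph{one position before} the first place where the two strings disagree. As a result, a vertex learns at most one new symbol of its own string per round. Second, a toggle changes the parity of the number of wildcards, and the odd strings are a minority. They form a cheap cover, whereas a fast algorithm must take every vertex. These two ingredients give a hard multigraph. Third, we spread its parallel edges over the existing vertices, giving up only a small fraction of exceptional strings. This keeps the size at $(O(q))^{k+O(1)}$ and yields the sharp form of~\eqref{eq:main}.

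\paragraph{Related Work}
Our construction owes two ideas to~\cite{KMW16}: degrees that form a geometric sequence, and a large independent set whose vertices look like some of their neighbors. Coupette and Lenzen~\cite{CL21} gave a simpler analysis of the graphs of~\cite{KMW16}. Arguments by coverings and views in anonymous networks go back to Angluin~\cite{Ang80} and to Yamashita and Kameda~\cite{YK96}. G\"o\"os, Hirvonen and Suomela~\cite{GHS17} used edge-colored graphs in which every vertex has an indistinguishable neighbor, as we do. They proved that an exactly maximal edge packing requires $\Omega(\Delta)$ rounds if the running time is independent of $n$. This does not bound the complexity of vertex cover, and the algorithms of~\cite{BEKS18,BEKS19} never compute such a packing.

For the same reason, the lower bounds for maximal matching do not apply here. These are $\Omega(\min\{\Delta,\log n/\log\log n\})$ for deterministic algorithms~\cite{BBH19} and $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ for randomized ones~\cite{KS25,BdO26}. The $\Omega(\log n)$ bound of G\"o\"os and Suomela~\cite{GS14} concerns ratios close to $1$.

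IDs do not improve constant-time approximation of vertex cover in bounded-degree graphs, once ports and an orientation are given~\cite{GHS13}. Corollary~\ref{cor:sep} shows that IDs do matter when time is measured in terms of $n$. IDs that are unique within distance $2$ were studied by Emek et al.~\cite{EPSW14} as a substitute for randomness in questions of computability.

As for upper bounds, \AA strand and Suomela~\cite{AS10} gave an anonymous $2$-approximation in $O(\Delta+\log^*W)$ rounds, which beats $\log n$ when the degrees are very small. Theorem~4.8 of~\cite{BEKS19} gives ratio $2+\eps$ in $O(\log_\alpha\Delta+\alpha\log\eps^{-1})$ rounds for every $\alpha\ge2$. This already implies the upper bound in~\eqref{eq:main} up to a constant factor. To remove that factor, Section~\ref{sec:alg} gives a variant that has no parameter $\alpha$ and needs no knowledge of $\Delta$. Table~\ref{tbl} compares the bounds.

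\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|llll|}
\hline
model & approximation & rounds & reference\\
\hline
anonymous & $2+\eps$ & $O(\eps^{-1}\log\Delta/\log\log\Delta)$ & \cite{BCS17}\\
anonymous & $2$ & $O(\log n\log\Delta/\log^2\log\Delta)$ & \cite{BEKS18}\\
anonymous & $2$ & $O(\log n)$ & \cite{BEKS19}\\
randomized, unique IDs & constant $>2$ & $O(\log n/\log^2\log n)$ & \cite{Dav26}\\
randomized, unique IDs & constant & $\Omega(\sqrt{\log n/\log\log n})$ & \cite{KMW16}\\
\hline
anonymous & $2$ & $\Omega(\log n)$ & This work\\
anonymous & constant $>2$ & $(1\pm o(1))\log n/\log\log n$ & This work\\
anonymous & $2+\eps$, $R\ge R_0$ & $\log n/(\log R-\log\log R\pm O(1))$ & This work\\
IDs unique within distance $O(1)$ & $2+\eps$ & $\Omega(\log n/\log(2+R))$ & This work\\
\hline
\end{tabular}}
\caption{Bounds for vertex cover, where $\eps\le1/2$ and $R=\log n/\log\eps^{-1}$. Rows that do not say otherwise refer to deterministic algorithms. All lower bounds, and the upper bound of~\cite{Dav26}, allow unbounded messages.}
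\label{tbl}
\end{table}

\section{The lower bound template}\label{sec:template}

This section isolates the indistinguishability argument that both of our constructions use. All weights are $1$ until Section~\ref{sec:alg}.

Consider a simple graph whose edges are properly colored with colors from an ordered set. Each vertex numbers its ports in increasing order of color. If $v$ has an edge of color $c$, we denote its other endpoint by $v\cdot c$. Suppose that every vertex is associated with a string of length $k\ge 2$. The string is used only in the analysis and is not given to the vertex. In Section~\ref{sec:ids} each vertex also has an ID, which is given to it.

We write $u\equiv_t v$ if the strings of $u$ and $v$ agree in their first $t$ symbols and, when there are IDs, $u$ and $v$ have the same ID. The network is \emph{$k$-slow} if the following two conditions hold.
\begin{enumerate}
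\item If $u\equiv_1 v$, then the same colors appear at $u$ and at $v$.
\item If $1\le t<k$ and $u\equiv_{t+1}v$, then $u\cdot c\equiv_t v\cdot c$ for every color $c$ that appears at $u$.
\end{enumerate}

\begin{lemma}\label{lem:template}
Suppose that a deterministic algorithm terminates within $k-2$ rounds on a $k$-slow network. If $u\equiv_{k-1}v$, then $u$ and $v$ have the same output.
\end{lemma}
\begin{proof}
We show by induction on $t\le k-2$ that vertices $u\equiv_{t+1}v$ are in the same state after $t$ rounds. For $t=0$ they have the same degree and the same input. Let $t\ge1$. By induction, $u$ and $v$ are in the same state after $t-1$ rounds. Fix a color $c$ at $u$. It has the same port number at $u$ and at $v$. Since $u\cdot c\equiv_t v\cdot c$, these two neighbors are in the same state after $t-1$ rounds, and $c$ has the same port number at both of them. Hence they send the same message over their edges of color $c$ in round $t$. So $u$ and $v$ receive the same message on every port.
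\end{proof}

The algorithm in Lemma~\ref{lem:template} may depend on the network in an arbitrary way. Each of our lower bounds exhibits a single network on which \emph{every} fast algorithm fails. The bounds therefore remain valid if all vertices are given a map of the network, without their own location, and a shared random string.

\section{A small hard network}\label{sec:network}

In this section we construct a $k$-slow anonymous network in which almost every vertex $v$ has a neighbor $u\equiv_{k-1}v$, although fewer than half of the vertices suffice to cover all edges.

\paragraph{Overview of the construction}
There are three integer parameters: (i)~the number of digits $q\ge2$, (ii)~the length $k\ge2$, and (iii)~a threshold $m\ge1$. The alphabet is $\Sigma\triangleq\{0,\dots,q-1\}\cup\{*\}$. We call $*$ a \emph{star}, and identify it with $q$ when computing modulo $q+1$. A string $s\in\Sigma^k$ is \emph{typical} if it has fewer than $m$ stars. The set of colors is $P\triangleq\{0,\dots,q-1\}^k$. A color $p$ \emph{fits} $s$ at position $j$ if $s_j\in\{p_j,*\}$. Let $S_p$ be the set of strings that $p$ fits at position $1$.

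A vertex with string $s\in S_p$ will have an edge of color $p$ to a vertex with string $f_p(s)$, where $f_p$ is defined in Algorithm~\ref{alg:map}. The index $i$ chosen there is called the \emph{pivot}. For a typical string, it is the position just before the first one at which $p$ does not fit, or $k$ if $p$ fits everywhere. The map toggles the symbol at the pivot, keeps the next symbol, and mixes the rest of $p$ into the rest of $s$.

The mixing and the threshold $m$ serve only to reduce the number of parallel edges. On a first reading one may take $m>k$ and skip the for-loop. The maps $f_p$ then describe the $k$th Cartesian power of $K_{1,q}$, with some edges repeated.

\begin{algorithm}[htbp]
\caption{The string $f_p(s)$, for a color $p\in P$ and a string $s\in S_p$.}
\label{alg:map}
$i=$ the smallest index in $\{1,\dots,k\}$ such that $i=k$, or $p$ does not fit $s$ at position $i+1$, or $s_1\cdots s_{i-1}$ has at least $m$ stars\\
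$s'=s$\\
$s'_i=$ the element of $\{p_i,*\}$ other than $s_i$\\
\For{$j=i+2,\dots,k$}{
  \uIf{$s_{i+2}\cdots s_{j-1}$ has at least $m$ stars}{
    $s'_j=(p_j-s_j)\bmod(q+1)$\\
  }
  \ElseIf{$s_j\ne *$}{
    $s'_j=(p_j-s_j)\bmod q$\\
  }
}
Return $s'$
\end{algorithm}

The construction gives the following lower bounds.

\begin{theorem}\label{thm:lower}
There is a constant $R_0$ for which the following holds for all $n\ge2$. Suppose that a deterministic anonymous algorithm with unbounded messages computes a $\rho$-approximation within $T$ rounds on every unit-weight network with at most $n$ vertices.
\begin{enumerate}
\item[(a)] If $\rho=2$, then $T\ge\log_6n-2$.
\item[(b)] If $\rho=2+\eps$, where $\eps\in(0,1/2]$ and $R=\log n/\log\eps^{-1}\ge R_0$, then
\[T\ge\frac{\log n}{\log R-\log\log R+15}.\]
\item[(c)] For every $\rho\ge2$, we have $T\ge\log n/\log(3\rho\log n)-5$.
\end{enumerate}
\end{theorem}

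\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Notation.}
Let $B$ be the number of stars in a uniformly random string of $\Sigma^k$. It is binomial with parameters $k$ and $1/(q+1)$. Define
\[
\mu\triangleq q^{\min\{2m+1,\,k\}},\qquad
\eta\triangleq\Pr[B\ge m],\qquad
\beta\triangleq\mathbb{E}[(-1)^B]=\left(\frac{q-1}{q+1}\right)^k .
\]
Then $\Pr[B\text{ is odd}]=(1-\beta)/2$. Since $1/\beta\le e^{2k/(q-1)}\le e^{4k/q}$, we have
\begin{align}\label{eq:beta}
\beta\ge2^{-6k/q}.
\end{align}

We first check that each color defines a matching on the strings.

\begin{claim}\label{claim:inv}
For every $p\in P$ and $s\in S_p$, the string $s'=f_p(s)$ is well defined, $s'\ne s$, $s'\in S_p$, and $f_p(s')=s$.
\end{claim}
\begin{proof}
Let $i$ be the pivot. Since $s\in S_p$ and $i$ is minimal, $p$ fits $s$ at positions $1,\dots,i$. So the toggle is well defined, $s'_i\ne s_i$, and $p$ fits $s'$ at positions $1,\dots,i$. In particular, $s'\in S_p$.

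Whether an index $j\le i$ satisfies the condition in Line~1 depends only on the first $j-1$ symbols and on whether $p$ fits at position $j+1$. These data are the same for $s$ and $s'$, because position $i+1$ is unchanged. Hence $i$ is also the pivot of $s'$, and the second toggle undoes the first.

Let $j_0$ be the position of the $m$th star among $s_{i+2},\dots,s_k$, and let $j_0=k$ if there is no such star. In positions $i+2,\dots,j_0$ the loop keeps stars and maps digits to digits. Hence $s'$ has the same value of $j_0$. So at each position both applications of $f_p$ use the same rule, and each rule is its own inverse.
\end{proof}

The next lemma collects the properties of the maps $f_p$ that we need.

\begin{lemma}\label{lem:props}
The maps $f_p$ satisfy the following.
\begin{enumerate}
\item[(i)] For $1\le t<k$ and $s\in S_p$, the first $t$ symbols of $f_p(s)$ are determined by $p$ and the first $t+1$ symbols of $s$.
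\item[(ii)] If $s\in S_p$ is typical, then the numbers of stars in $s$ and in $f_p(s)$ differ by exactly one.
\item[(iii)] If $s$ is typical, then there is a color $p$ such that $s\in S_p$ and $f_p(s)$ agrees with $s$ in the first $k-1$ symbols.
\item[(iv)] For all strings $s,s'$, at most $\mu$ colors $p$ satisfy $s\in S_p$ and $f_p(s)=s'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) From $p$ and $s_1\cdots s_{t+1}$ we can evaluate the condition in Line~1 for every index up to $t$. If it fails for all of them, then the first $t$ symbols are unchanged. Otherwise we know the pivot. Given the pivot and $p$, the symbol $s'_j$ depends only on $s_1\cdots s_j$.

(ii) The rule modulo $q+1$ is never applied to a typical string. So the pivot is the only position at which a star appears or disappears.

(iii) Choose $p$ with $p_j=s_j$ whenever $s_j\ne*$. It fits $s$ everywhere, so the pivot is $k$.

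(iv) Suppose that $f_p(s)=s'$. The pivot $i$ is the first position at which $s$ and $s'$ differ, so it does not depend on $p$. We count the positions at which $p$ is not determined by $s$ and $s'$.

If $j<i$ and $s_j\neq*$, then $p_j=s_j$. By the minimality of $i$, the prefix $s_1\cdots s_{i-2}$ has fewer than $m$ stars, so at most $m$ positions before $i$ are undetermined. The digit $p_i$ is whichever of $s_i,s'_i$ is not a star. Position $i+1$ may be undetermined. For $j\ge i+2$, the string $s$ tells us which rule is applied, and $p_j$ equals $s_j+s'_j$ modulo $q$ or modulo $q+1$ accordingly. The only exceptions are the positions of the first $m$ stars of $s_{i+2}\cdots s_k$. In total, at most $\min\{2m+1,k\}$ positions are undetermined.
\end{proof}

We now define the network $G(q,k,m)$. Its vertex set is $\Sigma^k\times\mathbb{Z}_\mu$, and the string of the vertex $(s,y)$ is $s$. Fix an order on the strings. For each pair $s<s'$, list the colors $p^{(0)},\dots,p^{(h-1)}$ that map $s$ to $s'$. By Claim~\ref{claim:inv}, these are also the colors that map $s'$ to $s$. For every $j<h$ and $y\in\mathbb{Z}_\mu$, join $(s,y)$ to $(s',y+j)$ by an edge of color $p^{(j)}$.

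By Lemma~\ref{lem:props}(iv) we have $h\le\mu$, so the graph is simple. It has $n_0\triangleq(q+1)^k\mu$ vertices. The vertex $(s,y)$ has exactly one edge of color $p$ if $s\in S_p$, and none otherwise. This edge leads to a vertex with string $f_p(s)$.

\begin{lemma}\label{lem:hard}
In $G(q,k,m)$, the vertices whose string is typical and has an even number of stars form an independent set. Every vertex cover computed by a deterministic anonymous algorithm within $k-2$ rounds contains all vertices with a typical string. Consequently, the ratio of such a cover is at least $2(1-\eta)/(1-\beta+2\eta)$.
\end{lemma}
\begin{proof}
The first statement follows from Lemma~\ref{lem:props}(ii). The complement of this independent set is a cover, so $\OPT\le((1-\beta)/2+\eta)\,n_0$.

The colors at $(s,y)$ are determined by $s_1$. Together with Lemma~\ref{lem:props}(i), this shows that the network is $k$-slow. By Lemma~\ref{lem:props}(iii), a vertex $v$ with a typical string has a neighbor $u\equiv_{k-1}v$. By Lemma~\ref{lem:template}, $u$ and $v$ have the same output. The edge between them is covered, so both are in the cover. Thus the cover has at least $(1-\eta)n_0$ vertices.
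\end{proof}

A smaller threshold $m$ gives a smaller network but more atypical strings. The following choice balances the two.

\begin{lemma}\label{lem:param}
If $m=\ceil{8k/q}+3$, then $\log n_0\le(k+9)(\log q+10)$, and the ratio in Lemma~\ref{lem:hard} exceeds $2+2^{-6k/q}$.
\end{lemma}
\begin{proof}
We have $2m+1\le16k/q+9$. Since $\log(q+1)\le\log q+1$ and $(\log q)/q\le9/16$,
\[
\log n_0\le k\log(q+1)+(16k/q+9)\log q\le(k+9)\log q+10k .
\]
By Markov's inequality and~\eqref{eq:beta},
\[
\eta\le2^{-m}\,\mathbb{E}[2^B]=2^{-m}\left(1+\frac1{q+1}\right)^k\le2^{2k/q-m}\le2^{-6k/q-3}\le\frac\beta8 .
\]
Therefore $(2+\beta)(1-\beta+2\eta)<2-\beta+6\eta\le2(1-\eta)$. So the ratio exceeds $2+\beta$, and we apply~\eqref{eq:beta} once more.
\end{proof}

It remains to choose $q$ and $k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we find a network with $n_0\le n$ on which $k-2$ rounds force a ratio above $\rho$. This gives $T\ge k-1$. In parts (a) and (c), the claimed bound is negative if the chosen $k$ is less than $2$, so there we assume $k\ge2$.

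(a) Let $q=2$, $k=\floor{\log_6n}$ and $m=k+1$. Then $n_0=6^k\le n$ and $\eta=0$. By Lemma~\ref{lem:hard}, the ratio is at least $2/(1-3^{-k})>2$.

(b) Let $Q=R/\log R$. For large $R_0$ we have $\log Q\ge\frac12\log R$. Set
\[
q=\ceil{12Q},\qquad k=\floor{\frac{\log n}{\log q+10}}-9,
\]
and take $m$ as in Lemma~\ref{lem:param}. Since $\log n\ge R$, we have $k\ge2$ for large $R_0$. The lemma gives $n_0\le n$. Moreover,
\[
k\le\frac{\log n}{\log Q}\le\frac{2R\log\eps^{-1}}{\log R}=2Q\log\eps^{-1}.
\]
So $6k/q\le\log\eps^{-1}$, and the ratio exceeds $2+\eps$. As $q\le16Q$, we conclude that
\[
T\ge k-1\ge\frac{\log n}{\log Q+14}-11\ge\frac{\log n}{\log Q+15}.
\]
The last step holds for large $R_0$, because the two fractions differ by at least $R/(\log R+15)^2$.

(c) Let $m=1$, $q=\ceil{2\rho\log n}-1$ and $k=\floor{\log n/\log(q+1)}-3$. Then $n_0\le(q+1)^{k+3}\le n$ and $\eta\le k/(q+1)\le1/(2\rho)$. The typical strings are now those without stars. By Lemma~\ref{lem:hard}, their vertices are independent and all belong to the computed cover. The ratio is thus at least $(1-\eta)/\eta\ge2\rho-1>\rho$. Since $q+1\le3\rho\log n$, the bound follows.
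\end{proof}

\section{A lower bound with locally unique IDs}\label{sec:ids}

The proof of Theorem~\ref{thm:lower} relies on adjacent vertices being in the same state. Here we show that this can be avoided at a small cost. A network has \emph{$r$-local IDs} if every vertex is given an ID in $\{1,\dots,n\}$, and distinct vertices at distance at most $r$ have distinct IDs. An algorithm must be correct for every such assignment.

\begin{theorem}\label{thm:ids}
Let $n\ge2$ and $r\ge1$ be integers. Suppose that a deterministic algorithm with unbounded messages computes a $\rho$-approximation within $T$ rounds on every unit-weight network with at most $n$ vertices and $r$-local IDs.
\begin{enumerate}
\item[(a)] If $\rho=2+\eps$ with $\eps\in[0,1/2]$, and $R=\log n/\log\eps^{-1}$ (with $R=0$ if $\eps=0$), then
\[T\ge\frac{\log n}{48\,r\log(2+R/r)}-2.\]
\item[(b)] For every $\rho\ge2$, we have $T\ge\log n/(24\,r\log(3\rho\log n))-2$.
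\end{enumerate}
\end{theorem}

The IDs will be the vertices of an auxiliary graph, which we obtain by the deletion argument of Erd\H{o}s~\cite{Erd59}.

\begin{lemma}\label{lem:X}
Let $a\ge2$ be an integer and let $D=32a^2|P|$. There is a nonempty simple graph $X$ with at most $D^{r+1}$ vertices and no cycle of length at most $r$, together with a partition of its edges into classes indexed by $P$, such that every set of at least $|V(X)|/a$ vertices contains an edge of every class.
\end{lemma}
\begin{proof}
Let $h=D^r$ and $M=2ah$. On $M$ vertices, include each edge independently with probability $D/M$, and give it a uniformly random class. A fixed set of $h$ vertices has no edge of a fixed class with probability at most
\[
\exp\left(-\frac{D}{M|P|}\cdot\frac{h^2}{4}\right)=e^{-2M}.
\]
This happens for some set and some class with probability at most $|P|\,2^Me^{-2M}\le Me^{-M}\le1/e$. The expected number of cycles of length at most $r$ is at most $\sum_{j=3}^rD^j/6\le h/3$. So there are more than $M/2$ of them with probability at most $1/6$.

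Fix an outcome that avoids both events, and delete a vertex from each short cycle. At least $M/2=ah$ and at most $M\le D^{r+1}$ vertices remain, and any $h$ of them contain an edge of every class.
\end{proof}

\begin{lemma}\label{lem:product}
For all $q,k\ge2$ there is a network with at most $q^{24kr}$ vertices and $r$-local IDs on which every vertex cover computed deterministically within $k-2$ rounds has ratio greater than $\max\{2+2^{-6k/q},\,q/(2k)\}$.
\end{lemma}
\begin{proof}
Use the maps $f_p$ with $m=k+1$, so that every string is typical. Take $X$ from Lemma~\ref{lem:X} with $a=2\cdot3^k$. The vertex set is $\Sigma^k\times V(X)$, and the vertex $(s,y)$ has string $s$ and ID $y$. For every edge $\{y,y'\}$ of $X$ of class $p$ and every $s\in S_p$, join $(s,y)$ to $(f_p(s),y')$. By Claim~\ref{claim:inv}, this rule is symmetric in $y$ and $y'$. The color of the new edge is the edge $\{y,y'\}$ itself. The graph is simple and the coloring is proper. Since $D=128(9q)^k\le(108q)^k\le q^{8k}$, the number of vertices is at most $(q+1)^kq^{8k(r+1)}\le q^{24kr}$.

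The IDs are $r$-local. Indeed, consider a path of length at most $r$ between two distinct vertices with the same ID. It projects to a closed walk in $X$. Consecutive edges of this walk are different, because the coloring is proper. So the walk contains a cycle of length at most $r$, which is impossible.

The colors at $(s,y)$ are determined by $s_1$ and $y$, and the ID of a neighbor is determined by $y$ and the color. By Lemma~\ref{lem:props}(i), the network is $k$-slow. Let $C$ be a cover computed within $k-2$ rounds, and let $J_s=\{y:(s,y)\notin C\}$. Fix $s$, and take $p$ from Lemma~\ref{lem:props}(iii). By Lemma~\ref{lem:template}, $J_{f_p(s)}=J_s$. If $J_s$ contained an edge $\{y,y'\}$ of class $p$, then the edge from $(s,y)$ to $(f_p(s),y')$ would be uncovered. Hence $|J_s|<|V(X)|/a$ for every $s$.

Since $\beta\ge3^{-k}$, it follows that $C$ contains at least a $1-\beta/2$ fraction of the vertices. By Lemma~\ref{lem:props}(ii), the vertices with an odd number of stars form a cover, and they are a $(1-\beta)/2$ fraction. The ratio is therefore at least
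\[
\frac{2-\beta}{1-\beta}=2+\frac{\beta}{1-\beta}=1+\frac1{1-\beta}.
\]
The lemma follows from~\eqref{eq:beta} and from Bernoulli's inequality $1-\beta\le2k/(q+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ids}]
We apply Lemma~\ref{lem:product} with $k=\floor{\log n/(24r\log q)}$, so that there are at most $n$ vertices. If the ratio in the lemma is at least $\rho$, then $T\ge\log n/(24r\log q)-2$. This bound also holds trivially if $k<2$.

For (a), let $q=2+\ceil{R/(4r)}\le(2+R/r)^2$. If $\eps>0$, then $6k\le\log n/(4r)$ and $q\ge R/(4r)$ give $6k/q\le\log\eps^{-1}$. Thus $2+2^{-6k/q}\ge2+\eps$, which is also true for $\eps=0$. For (b), let $q=\ceil{2\rho\log n}\le3\rho\log n$. Then $q/(2k)\ge\rho$.
\end{proof}

For constant $r$, part (a) is tight up to a constant factor by Corollary~\ref{cor:main} below. Part (b) separates local IDs from global ones.

\begin{corollary}\label{cor:sep}
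Consider deterministic $12$-approximation on unit-weight graphs, with unbounded messages and local computation, where the number $n$ of vertices is known. With globally unique IDs it takes $O(\log n/\log^2\log n)$ rounds. With $r$-local IDs, for any constant $r$, it requires $\Omega(\log n/\log\log n)$ rounds.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:ids}(b), with the hard network padded by isolated vertices. For the upper bound we use Theorem~2 of~\cite{Dav26} with $\eps=1/2$. It gives a randomized algorithm that computes a $2.5$-approximation in $O(\log n/\log^2\log n)$ rounds with high probability, that is, with probability at least $1-1/n$.

With unique IDs, a vertex $v$ can collect its neighborhood of that radius and compute the probability $\pi(v)$ that this algorithm selects it. Assume that $n\ge3$ and that the graph has an edge. Then $\pi(u)+\pi(v)\ge2/3$ for every edge $\{u,v\}$, and $\sum_v\pi(v)\le2.5\,\OPT+1\le4\,\OPT$. So the non-isolated vertices with $\pi(v)\ge1/3$ form a $12$-approximation.
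\end{proof}

\section{A matching algorithm that does not know $\Delta$}\label{sec:alg}

We finish by proving the upper bound in~\eqref{eq:main}. When $\Delta$ is unknown, Section~4 of~\cite{BEKS18} bounds the running time of a vertex $v$ by $O(\log\eps^{-1}\log d(v)/\log\log d(v))$. Algorithm~\ref{alg:cover} also has a bound in terms of $d(v)$, and that bound matches Theorem~\ref{thm:lower}(b). Hence, in the range of~\eqref{eq:main}, knowing $\Delta$ can change only the constant term in the denominator.

The algorithm follows the usual primal-dual scheme. In iteration $i$ each edge $e$ takes an amount $x_i(e)$ from the remaining weight of both endpoints, and a vertex joins the cover when its weight is nearly used up. As in~\cite{KVY94}, an edge follows the more cautious of its endpoints. As in~\cite{BEKS19}, the amounts are updated multiplicatively. The difference is that there is no fixed multiplier. Each vertex announces the largest factor that it can afford with half of its remaining weight. A preliminary round, modeled on the offers of~\cite{BCS17}, removes the vertices that are very cheap compared with their neighbors.

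We write $\pow{z}$ for the largest number of the form $2^j$, $j\in\mathbb{Z}$, that is at most $z$. Thus $z/2<\pow z\le z$. Isolated vertices return \NotInCover{} at once. A vertex that has terminated is treated as sending $0$.

\begin{algorithm}[htbp]
\caption{An anonymous $(2+\eps)$-approximation for MWVC, as executed by a vertex $v$ with neighbor set $N(v)$.}
\label{alg:cover}
$w_0(v)=w(v)$\\
Send $b(v)=\pow{w(v)/d(v)}$ to all neighbors\\
$x_0(e)=b(u)+b(v)$ for every edge $e=\{u,v\}$\\
Call $v$ \emph{cheap} if $\sum_{u\in N(v)}b(u)\ge2w(v)/\eps$\\
\For{$i=1,2,\dots$}{
  \If{$v$ is cheap or $w_{i-1}(v)\le\eps w(v)/5$}{
    Send $g_i(v)=0$ to all neighbors and return \InCover\\
  }
  Send $g_i(v)=\pow{w_{i-1}(v)\big/\big(2\sum_{e\ni v}x_{i-1}(e)\big)}$ to all neighbors\\
  $x_i(e)=x_{i-1}(e)\cdot\min\{g_i(u),g_i(v)\}$ for every edge $e=\{u,v\}$\\
  $w_i(v)=w_{i-1}(v)-\sum_{e\ni v}x_i(e)$\\
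  \If{$x_i(e)=0$ for every $e\ni v$}{
    Return \NotInCover\\
  }
}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\eps\in(0,1/2]$ and $L=\log\eps^{-1}$. Algorithm~\ref{alg:cover}, whose only global input is $\eps$, computes a $(2+\eps)$-approximation with messages of $O(\log\log(nW/\eps))$ bits. If $t\ge1$ is an integer with $(t/(64L))^t\ge d(v)$, then $v$ terminates within $t+2$ rounds.
\end{theorem}
\begin{proof}
By the choice of $g_i(v)$, we have $\sum_{e\ni v}x_i(e)\le w_{i-1}(v)/2$ for every $i\ge1$. Hence $w_i(v)\ge w_{i-1}(v)/2>0$.

\emph{Running time.} There is one preliminary round, and each iteration takes one round. So it suffices to show that $x_{t+1}(e)=0$ for every edge $e$ at $v$. Suppose that $x_{t+1}(e)>0$. Then each endpoint $z$ of $e$ is not cheap and satisfies $w_t(z)>\eps w(z)/5$.

For $1\le i\le t$, let $\lambda_i=w_{i-1}(z)/w_i(z)\in(1,2]$. The amounts at $z$ in iteration $i$ sum to $(\lambda_i-1)w_i(z)$. Since $\lambda-1\le\log\lambda$ on $[1,2]$,
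\[
\frac1{g_{i+1}(z)}<4(\lambda_i-1)\le4\log\lambda_i .
\]
The logarithms telescope to less than $\log(5/\eps)\le4L$. Summing over both endpoints gives $\sum_{i=1}^tx_i(e)/x_{i+1}(e)<32L$. By the inequality of arithmetic and geometric means,
\begin{align}\label{eq:growth}
\frac{x_{t+1}(e)}{x_1(e)}>\left(\frac t{32L}\right)^t\ge2^t\,d(v).
\end{align}
On the other hand, since $z$ is not cheap, $\sum_{e'\ni z}x_0(e')\le3w(z)/\eps$, and so $g_1(z)>\eps/12$. Thus $x_1(e)>\eps b(v)/12>\eps w(v)/(24d(v))$. As $x_{t+1}(e)\le w(v)/2$, the left side of~\eqref{eq:growth} is less than $12d(v)/\eps\le2^{5L}d(v)$. But $(t/(64L))^t\ge1$ implies $t\ge64L$, a contradiction.

\emph{Approximation.} For an edge $e$, consider the first iteration $i$ with $x_i(e)=0$. Neither endpoint terminated earlier, since $x_{i-1}(e)>0$. So one of them returns \InCover{} in iteration $i$, and the output is a cover. It consists of the set $H$ of cheap vertices and a set $U$ of vertices that lost at least a $1-\eps/5$ fraction of their weight.

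Let $C^*$ be an optimal cover and let $\delta(e)=\sum_{i\ge1}x_i(e)$. We have $\sum_{e\ni v}\delta(e)\le w(v)$ for all $v$. Moreover, $\delta$ vanishes on edges that touch $H$, so every edge with $\delta(e)>0$ touches $C^*\setminus H$. Therefore
\[
w(U)\le\frac{2}{1-\eps/5}\sum_e\delta(e)\le\left(2+\frac\eps2\right)w(C^*\setminus H).
\]
All neighbors of a vertex of $H\setminus C^*$ lie in $C^*$, and hence
\[
w(H\setminus C^*)\le\frac\eps2\sum_{v\in H\setminus C^*}\sum_{u\in N(v)}b(u)\le\frac\eps2\sum_{u\in C^*}d(u)b(u)\le\frac\eps2\,\OPT .
\]
Adding these two bounds and $w(H\cap C^*)$ gives $w(U\cup H)\le(2+\eps)\OPT$.

\emph{Message length.} A nonzero message is a power of two, and we send its exponent. We have $1/(2n)<b(v)\le W$, and a nonzero $g_1(v)$ lies in $(\eps/12,1]$. For $i\ge2$, a nonzero $g_i(v)$ is at least $1/2$. So a nonzero $x_i(e)$ is at least $2^{-i}\eps/(24n)$, which gives $g_{i+1}(v)\le12\cdot2^inW/\eps$. Taking $t=\ceil{128L+\log n}$ shows that there are $O(L+\log n)$ iterations. All exponents are therefore $O(\log(nW/\eps))$ in absolute value.
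\end{proof}

\begin{corollary}\label{cor:main}
Let $R_0$ be a sufficiently large constant, let $\eps\in[0,1/2]$, and let $R=\log n/\log\eps^{-1}$ (with $R=0$ if $\eps=0$). The deterministic anonymous complexity $T(n,\eps)$ satisfies~\eqref{eq:main} if $R\ge R_0$, and it is $\Theta(\log n)$ otherwise. The lower bounds hold for unit weights and unbounded messages. The upper bounds hold for $W=n^{O(1)}$ and $O(\log\log n)$-bit messages, where for $R<R_0$ the vertices are given $n$ and $W$.
\end{corollary}
\begin{proof}
Suppose that $R\ge R_0$. The lower bound is Theorem~\ref{thm:lower}(b). For the upper bound, let $Q=R/\log R$ and $t=\ceil{\log n/(\log Q-6)}$. Then $t/L\ge R/\log R=Q$, so $(t/(64L))^t\ge(Q/64)^t\ge n$. By Theorem~\ref{thm:alg},
\[
T(n,\eps)\le\frac{\log n}{\log Q-6}+3\le\frac{\log n}{\log Q-7},
\]
because the two fractions differ by at least $R/\log^2R\ge3$. The messages have $O(\log\log n)$ bits since $\eps\ge1/n$.

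Suppose that $R<R_0$, that is, $\eps<n^{-1/R_0}$. For $n\ge2^{R_0}$, Theorem~\ref{thm:lower}(b) gives $T(n,\eps)\ge T(n,n^{-1/R_0})=\Omega(\log n)$. For the upper bound we use the rounding argument of~\cite{BEKS18} and run Algorithm~\ref{alg:cover} with accuracy $1/(2nW)$. This takes $O(\log n)$ rounds. The weight of the cover is an integer smaller than $2\,\OPT+1$, so the cover is a $2$-approximation.
\end{proof}

\end{document}
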